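\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\true}{\mathrm{true}}
\newcommand{\KL}{\operatorname{D}_{\rm KL}}
\newcommand{\Dir}{\operatorname{Dir}}
\newcommand{\e}{{\rm e}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bP}{\bm{P}}
\newcommand{\by}{\bm{y}}
\newcommand{\bn}{\bm{n}}
\newcommand{\bx}{\bm{x}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Variational EM recovers a Markov chain mixture\\ and its number of components in a single run}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

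\begin{abstract}
Variational expectation-maximization (EM) fits a Markov chain mixture by starting with too many components and letting the surplus die out.
Yet the theory behind this procedure describes the global maximizer of the variational objective, which the algorithm need not reach.
This paper analyzes the algorithm itself, started from $k$ random draws from the prior.
For every mixture and every trajectory length, a single run on enough data approaches the true trajectory distribution, except with probability exponentially small in $k$.
No separation, ergodicity, or rank condition is needed.
When the transition matrices are positive and stably identifiable and the trajectories share a starting state, the same run keeps exactly the true number of components, estimates them at the parametric rate, and returns Bayes-optimal labels.
A least-squares step extends the recovery to unknown initial distributions.
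Last, an example explains the role of the starting state: without it, the objective can have a local maximum that splits one metastable chain into two populations.
\end{abstract}

\section{Introduction}

A Markov chain mixture explains a collection of trajectories through a few subpopulations, each with its own transition matrix \cite{smyth}.
The number of subpopulations $k_\true$ is usually unknown, and it is often the quantity of scientific interest.

Miles and Webber \cite{mw} proposed to fit the model by variational EM with a generous number of components $k$.
In their experiments, the algorithm empties the surplus components with no model comparison.
However, it can also stop at a poor local optimum, so they restart it many times.
They single out the restarts as the bottleneck of the method, and they pose the problem of finding a provably good initialization for an arbitrary trajectory length $T$.
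A second gap lies behind this one.
The available justifications for automatic component selection concern the exact posterior or the globally optimal variational approximation, and a run of the algorithm is not guaranteed to return either.

\subsection{Goals and contributions}

This paper develops a theory for the output of variational EM, organized around three questions:
\begin{itemize}
\item[(a)] Which initialization leads to the true trajectory distribution for every $T$?
\item[(b)] Does the iteration select the true number of components?
\item[(c)] Can a well-fitting local optimum display heterogeneity that is absent from the population?
\end{itemize}
Throughout, the data are $N$ independent trajectories from a mixture with trajectory distribution $q$.

For question (a), it is enough to draw the $k$ initial chains from the prior, with a slight perturbation.
The updates and the priors of \cite{mw} are unchanged; see Alg.~\ref{alg}.
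Write $\hat p_t$ for the fitted trajectory distribution after $t$ iterations.

\begin{theorem}[Global convergence]\label{thm:global}
Fix any $T\geq 1$, any Markov chain mixture, and any $\varepsilon>0$.
There are constants $t_0,C,c>0$ such that, for every $k\geq 2$ and $N\geq Ck\log k$, Alg.~\ref{alg} satisfies
\[
\PP\bigl\{\|\hat p_t-q\|\leq\varepsilon\ \text{ for all } t\geq t_0\bigr\}\geq 1-C\e^{-ck}.
\]
\end{theorem}

The true chains may be arbitrarily close to each other.
They may also be reducible or periodic, and they may forbid different transitions.

For question (b), the trajectories must be long enough to determine the components.
The precise condition is called \emph{stable identifiability} (Sec.~\ref{sec:ident}).
For distinct positive transition matrices, it always holds when $T\geq 6k_\true$.
On $s$ states, $T\geq12$ already suffices for almost every mixture of at most $s^2-s+1$ chains.
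The following theorem is the main result.

\begin{theorem}[Automatic component selection]\label{thm:select}
Suppose that all trajectories start in state $1$, the true transition matrices $\bP_j$ are distinct with positive entries, and the mixture is stably identifiable.
There are constants $C,c>0$, depending only on the mixture and $T$, with the following property.
Fix $k\geq2$ and any sequence $\omega_N\to\infty$.
With probability at least $1-C\e^{-ck}-o(1)$ as $N\to\infty$, Alg.~\ref{alg} converges, and the components of the limit can be numbered so that:
\begin{itemize}
\item[(i)] For $j\leq k_\true$, the estimates satisfy $|\hat\mu(j)-\mu(j)|+\|\hat\bP_j-\bP_j\|\leq\omega_N/\sqrt N$.
\item[(ii)] For $i>k_\true$, the weight satisfies $\hat\mu(i)\leq\omega_N/\sqrt N$, and no trajectory receives label $i$.
\item[(iii)] Every label is Bayes optimal for the true model: $\hat Z^n\in\operatorname*{argmax}_j\PP\{Z^n=j\,|\,\bm Y^n\}$.
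\end{itemize}
\end{theorem}

Part (i) gives the rate $N^{-1/2}$, whereas overfitted mixtures typically suffer the rate $N^{-1/4}$ \cite{chen}.
Part (iii) says that the algorithm reproduces the optimal classifier whose error is bounded from below in \cite[Thm.~1]{mw}.
Cor.~\ref{cor:general} recovers mixtures with unknown initial distributions by running the algorithm on the trajectories that start in one state.

For question (c), the answer is yes once the starting state varies.

\begin{theorem}[Spurious heterogeneity]\label{thm:split}
Let $s=3$, $k=2$, $T\geq6$, and $\delta>0$.
Draw the data from a single chain with uniform initial distribution and $P(\alpha,\beta)=\kappa$ for $\alpha\neq\beta$, where $\kappa>0$ is sufficiently small.
For all large $N$, with probability at least $1-\delta$, the variational objective has a local maximum that gives one label to the trajectories starting in state $1$ and the other label to the rest.
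Both weights exceed $1/4$, and $\|\hat p-q\|=o(1)$.
\end{theorem}

The constants in Thms.~\ref{thm:global} and \ref{thm:select} are not explicit, and the required $k$ may be very large.
The paper makes no claim of polynomial running time.

\subsection{Plan for the Paper}

Section~\ref{sec:model} examines the assumptions, and Section~\ref{sec:alg} surveys earlier guarantees and states the algorithm.
Sections~\ref{sec:global}, \ref{sec:select}, and \ref{sec:example} prove the three theorems in order.
Section~\ref{sec:conclude} lists what remains open.

\subsection{Notation}

States are $\alpha,\beta\in\{1,\ldots,s\}$ with $s\geq2$, and $\by=(y_0,\ldots,y_T)$ is a trajectory.
The empirical distribution of the data $\bm Y^1,\ldots,\bm Y^N$ is $q_N$.
Hats mark variational posterior means, and tildes mark geometric means.
The norm $\|\cdot\|$ is Euclidean.
Positive constants $C,c$ can change from line to line, and they never depend on $k$, $N$, or the iteration number unless this is stated.
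The digamma function $\psi$ satisfies
\begin{equation}\label{eq:psi}
0<\log a-\psi(a)<1/a,\qquad\text{and hence}\qquad a-1<\e^{\psi(a)}<a\qquad(a>0).
\end{equation}

\section{Modeling: When the Components Are Determined}\label{sec:model}

This section defines the model and then discusses two assumptions of Thm.~\ref{thm:select}.
Neither assumption is used in Thm.~\ref{thm:global}.

\subsection{The Mixture Model}

Collect an initial distribution $\bm\nu$ and a transition matrix $\bP$ into one array $\bt$, with $\theta(0,\beta)=\nu(\beta)$ and $\theta(\alpha,\beta)=P(\alpha,\beta)$ for $\alpha\geq1$.
Let $V_{\by}(\alpha,\beta)$ count the transitions from $\alpha$ to $\beta$ in $\by$, including a fictitious transition from $0$ to $y_0$.
For any nonnegative array, set
\[
p_{\bt}(\by)=\prod_{\alpha,\beta}\theta(\alpha,\beta)^{V_{\by}(\alpha,\beta)}.
\]
The true model picks a label $Z=j$ with probability $\mu(j)>0$ and then runs the chain $\bt_j=(\bm\nu_j,\bP_j)$.
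Thus $q=\sum_{j=1}^{k_\true}\mu(j)p_{\bt_j}$.

\subsection{The Identifiability Assumption}\label{sec:ident}

Some condition on $T$ is unavoidable, since for $T=1$ every mixture has the same distribution as a single chain.
Suppose all chains start in state $1$, and write $p_{\bP}$ for the resulting trajectory distribution.
Partition the stochastic matrices into Voronoi cells $\cV_j$ around the true matrices $\bP_j$.
The mixture is \emph{stably identifiable} if every probability measure $G$ on the stochastic matrices satisfies, for every $j$,
\begin{equation}\label{eq:stable}
|G(\cV_j)-\mu(j)|+\Bigl\|\int_{\cV_j}(\bP-\bP_j)\,dG\Bigr\|+\int_{\cV_j}\|\bP-\bP_j\|^2\,dG
\leq C\Bigl\|\int p_{\bP}\,dG-q\Bigr\|.
\end{equation}
This is the inequality that the strong identifiability condition of Chen \cite{chen} is designed to provide.
It forces $T\geq2$.
The next result verifies it by cutting trajectories into loops, as in \cite{df}, and interpolating by polynomials, as in \cite{wuyang}.
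The constant $6$ is not optimized.

\begin{proposition}\label{prop:ident}
Let the matrices $\bP_j$ be distinct and positive.
Then \eqref{eq:stable} holds if $T\geq6k_\true$.
It also holds for almost every choice of the matrices if $T\geq6(d+1)$ and $k_\true\leq\binom{s^2-s+d}{d}$.
\end{proposition}

\begin{proof}
Define the loop probabilities $f_{\alpha\beta}(\bP)=P(1,\alpha)P(\alpha,\beta)P(\beta,1)$, and put $\bm f_j=\bm f(\bP_j)$.
A monomial of degree at most $T/3$ in $\bm f$ is the probability that the trajectory begins with a given list of loops.
Hence every polynomial $\varphi$ of degree at most $T/3$ satisfies
\begin{equation}\label{eq:test}
\Bigl|\int\varphi(\bm f)\,dG-\sum_j\mu(j)\varphi(\bm f_j)\Bigr|\leq C_\varphi\Bigl\|\int p_{\bP}\,dG-q\Bigr\|.
\end{equation}
If $\bm f(\bP)$ is positive, then so is $\bP$, and the matrix
\[
\frac{f_{\alpha\beta}}{f_{\beta1}}=\frac{P(1,\alpha)P(\alpha,\beta)}{P(1,1)P(1,\beta)}
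\]
has $P(1,\cdot)$ as its normalized right Perron vector.
Therefore $\bP$ is a smooth function of $\bm f(\bP)$ whenever $\bm f(\bP)$ is near $\bm f_j$.
By boundedness, it follows for all stochastic $\bP$ that $\|\bP-\bP_j\|\asymp\|\bm f-\bm f_j\|$, and that $\bP-\bP_j$ is a fixed linear function of $\bm f-\bm f_j$ up to an error $O(\|\bP-\bP_j\|^2)$.

Choose polynomials $L_j$ of degree at most $d$ with $L_j(\bm f_j)=1$ and $L_j(\bm f_i)=0$ for $i\neq j$.
This is always possible with $d=k_\true-1$.
It is possible almost everywhere under the binomial condition, because the immersion $\bm f$ has $s^2-s$ algebraically independent coordinates, so some interpolation determinant is a nonzero polynomial in the matrices.
Replacing $L_1$ by $1-\sum_{j>1}L_j$ ensures $\sum_jL_j=1$, and thus $\sum_jL_j^2\geq1/k_\true$.
Now apply \eqref{eq:test} to
\[
\sum_jL_j^2\,\|\bm f-\bm f_j\|^2,\qquad L_j^2\,(\bm f-\bm f_j),\qquad L_j^2\,\bigl(1-2\nabla L_j(\bm f_j)\cdot(\bm f-\bm f_j)\bigr),
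\]
which have degree at most $2d+2$.
The first vanishes at the true matrices and is at least $c\min_i\|\bP-\bP_i\|^2$, so it bounds the third term in \eqref{eq:stable}.
Up to errors $O(\min_i\|\bP-\bP_i\|^2)$, the other two equal $(\bm f-\bm f_j)1_{\cV_j}$ and $1_{\cV_j}$.
They bound the remaining terms.
\end{proof}

\subsection{The Common-Start Assumption}

Two chains with the same transition matrix and different initial distributions mix to a single chain.
No trajectory length removes this ambiguity, and Thm.~\ref{thm:split} shows that it can create local maxima.
The user can avoid it by conditioning on the first state.

\begin{corollary}[Unknown initial distributions]\label{cor:general}
Suppose that the matrices $\bP_j$ are distinct and positive, $\nu_j(1)>0$ for all $j$, and $T\geq6k_\true$.
Run Alg.~\ref{alg} on the trajectories that start in state $1$, and keep the components with weight above $N^{-1/4}$.
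For each $\alpha$, regress the restriction of $q_N$ to $\{y_0=\alpha\}$ on the distributions of the kept chains started at $\alpha$, by least squares.
With probability at least $1-C\e^{-ck}-o(1)$, exactly $k_\true$ components are kept, and the matrices and coefficients are within $\omega_N/\sqrt N$ of $\bP_j$ and $\mu(j)\nu_j(\alpha)$.
\end{corollary}

\begin{proof}
Given its size, which is of order $N$ with probability tending to one, the subsample consists of independent draws from a common-start mixture with weights proportional to $\mu(j)\nu_j(1)$.
Apply Prop.~\ref{prop:ident} and Thm.~\ref{thm:select}, using a sequence that diverges more slowly than $\omega_N$ and $N^{1/4}$.
The polynomials $L_j$ built from loops at $\alpha$ show that the true chains started at $\alpha$ have linearly independent distributions.
Hence the least-squares solution is locally Lipschitz in $q_N$ and the matrices.
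\end{proof}

\section{Algorithms: Comparing Guarantees for Mixture Fitting}\label{sec:alg}

Earlier work falls under three themes: recovery of Markov chain mixtures, global convergence of EM, and component selection.
This section reviews each theme and then states the algorithm.

\subsection{Spectral Methods}

Singular value decompositions recover a Markov chain mixture from three consecutive states under rank conditions \cite{gkv,spaeh}.
Spectral clustering succeeds for ergodic chains when the trajectories are long compared to the mixing time \cite{kausik,leejedra}.
These methods are efficient in their regimes, but their guarantees do not describe variational EM.

\subsection{Global Convergence of EM}

Randomly initialized EM can fail with high probability when $k=k_\true$ \cite{jin}, and extra parameters can help \cite{xhm}.
Zhou and coauthors \cite{zhou} prove that overparameterized gradient EM learns well-separated Gaussian mixtures in polynomial time.
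With less separation, a related iteration can need exponential time \cite{zhang}.
Balanov and Bendory \cite{bb} dispense with separation for population EM on one-dimensional Gaussian mixtures, by counting zeros on the real line.
In comparison, Thm.~\ref{thm:global} treats finite samples and any number of parameters per component, with no separation.

The closest argument is due to Chizat and Bach \cite{cb}; see \cite{ywr} for a related result on Gaussian mixtures.
They show that a gradient flow of infinitely many particles is globally optimal \emph{provided that it converges}.
Their proof preserves the spread of the particles by a topological argument and then traps mass above a regular level.
Steps 3 and 4 of Prop.~\ref{prop:pop} adapt these two ideas to the discrete EM map.
Steps 1 and 2 prove the required convergence.

\subsection{Automatic Component Selection}

Variational pruning was observed in \cite{corduneanu}.
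Rousseau and Mengersen \cite{rm} prove that the exact posterior empties surplus components under a sparse prior.
For the variational objective, the logarithmic cost of an occupied component appears in \cite{ww}.
Wang and Yang \cite{wy} deduce that the global maximizer empties the surplus, and Pham, Le, and Ho \cite{plh} find limit laws for global and nearly global maximizers.
These results compare objective values, so they do not exclude a local maximum with a duplicated component.
Contraction results for the iteration on mixtures, such as \cite{ccp}, apply near a given fixed point.
To the author's knowledge, Thm.~\ref{thm:select} is the first proof that variational EM selects the order of a mixture from a random start.

\subsection{Variational EM Initialized from the Prior}

Following \cite{mw}, the prior $Q_0$ makes the weights $\Dir(\bm1_k/k)$ and each row of each component $\Dir(\bm1_s)$, all independent.
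Counts $\bn=(n_i,n_i(\alpha,\beta))$ define a variational distribution $Q$ by being added to these Dirichlet parameters.
With $n_i(\alpha)=\sum_\beta n_i(\alpha,\beta)$ and $\sum_in_i=N$, the means and geometric means under $Q$ are
\begin{equation}\label{eq:means}
\begin{aligned}
\hat\mu(i)&=\frac{n_i+1/k}{N+1},&\qquad\tilde\mu(i)&=\e^{\psi(n_i+1/k)-\psi(N+1)},\\
\hat\theta_i(\alpha,\beta)&=\frac{n_i(\alpha,\beta)+1}{n_i(\alpha)+s},&\tilde\theta_i(\alpha,\beta)&=\e^{\psi(n_i(\alpha,\beta)+1)-\psi(n_i(\alpha)+s)}.
\end{aligned}
\end{equation}
Set $\hat p=\sum_i\hat\mu(i)p_{\hat\bt_i}$ and $\tilde p=\sum_i\tilde\mu(i)p_{\tilde\bt_i}$.
Jensen's inequality gives $\tilde p\leq\hat p$.
The variational objective is
\begin{equation}\label{eq:elbo}
\cL=N\sum_{\by}q_N(\by)\log\tilde p(\by)-\KL(Q\,\Vert\,Q_0).
\end{equation}

\begin{algorithm}[ht]
\caption{Variational EM Initialized from the Prior}\label{alg}
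\begin{algorithmic}[1]
\State Draw $k$ independent chains from the prior. Multiply every entry by an independent uniform variable on $(0.99,1)$ to obtain $\tilde\bt_1,\ldots,\tilde\bt_k$. Set $\tilde\mu(i)=1/k$.
\For{$t=1,2,\ldots$}
\State Set the responsibilities $r_i(\by)=\tilde\mu(i)p_{\tilde\bt_i}(\by)/\tilde p(\by)$.
\State Set $n_i=N\sum_{\by}q_N(\by)r_i(\by)$ and $n_i(\alpha,\beta)=N\sum_{\by}q_N(\by)r_i(\by)V_{\by}(\alpha,\beta)$.
\State Update the means and geometric means by \eqref{eq:means}.
\EndFor
\State Return the limiting means and the labels $\hat Z^n\in\operatorname*{argmax}_ir_i(\bm Y^n)$.
\end{algorithmic}
\end{algorithm}

Alg.~\ref{alg} is the iteration of \cite{mw}, run to convergence, with a new first line.
The original initialization draws the responsibilities independently of the data, so for large $N$ all components begin at nearly the same chain.
Prior draws spread the components over the parameter space.
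The factors in $(0.99,1)$ serve only to avoid saddle points.

\section{Theory: Global Convergence}\label{sec:global}

This section first shows that the iterates converge.
It then analyzes an idealized iteration with infinitely many components and trajectories, and it transfers the conclusion to Alg.~\ref{alg}.

\subsection{Convergence to a Stable Fixed Point}

The following consequence of the \L{}ojasiewicz inequality is standard \cite{ama}.
It will be important that successive points need not be close to each other.

\begin{lemma}\label{lem:loj}
Let $F$ be real analytic near a compact subset $\mathcal K$ of a Euclidean space or a product of spheres.
If points $\bx_t\in\mathcal K$ satisfy $\Delta_t:=F(\bx_{t+1})-F(\bx_t)\geq c\|\nabla F(\bx_t)\|^2$, then $\sum_t\sqrt{\Delta_t}<\infty$.
\end{lemma}

\begin{proof}
Each point $\bx$ has a neighborhood where $|F-F(\bx)|^\gamma\leq C\|\nabla F\|$ for some $\gamma\in(0,1)$ \cite{loj}.
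Let $F_\infty=\lim_tF(\bx_t)$ and $d_t=F_\infty-F(\bx_t)$.
Covering $\mathcal K\cap\{F=F_\infty\}$ with finitely many such neighborhoods gives $\Delta_t\geq cd_t^{2\gamma}$ for large $t$.
If $\Delta_t>0$, then $\sqrt{\Delta_t}\leq C\Delta_td_t^{-\gamma}\leq C(d_t^{1-\gamma}-d_{t+1}^{1-\gamma})$, and the sum telescopes.
\end{proof}

Regard $\cL$ as a function of all $\bn$ that give positive Dirichlet parameters, with tildes denoting geometric means under $Q$.
Call a fixed point of Alg.~\ref{alg} \emph{stable} if $\nabla\cL=0$ and $\nabla^2\cL\preceq0$ there.

\begin{lemma}\label{lem:stable}
For every data set and every $k\geq2$, Alg.~\ref{alg} converges almost surely to a stable fixed point.
\end{lemma}

\begin{proof}
Constants in this proof may depend on the data and $k$.
Let $A(\bn)$ be the logarithm of the normalizing constant of $Q$.
It is analytic with positive definite Hessian, and $\bm\eta=\nabla A(\bn)$ lists the logarithms of the geometric means.
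Write $\Lambda(\bm\eta)$ for the first term in \eqref{eq:elbo}.
This is the log-partition function of an exponential family on the $k^N$ labelings, with the counts as sufficient statistics.
Let $\mathcal K$ be the convex hull of these count vectors, and let $\mathcal W$ be the linear space parallel to $\mathcal K$.
Then $\nabla\Lambda$ takes values in the relative interior of $\mathcal K$, and $\nabla^2\Lambda$ is positive semidefinite with range $\mathcal W$.

One iteration maps $\bn$ to $\bn^+=\nabla\Lambda(\nabla A(\bn))$, and $\cL(\bn)=\Lambda(\bm\eta)-\bn\cdot\bm\eta+A(\bn)-A(\bm0)$.
Differentiation and the convexity of $\Lambda$ give, on $\mathcal K$,
\begin{align*}
\nabla\cL(\bn)&=\nabla^2A(\bn)\,(\bn^+-\bn),\\
\cL(\bn^+)-\cL(\bn)&\geq A(\bn^+)-A(\bn)-(\bn^+-\bn)\cdot\bm\eta\geq c\|\bn^+-\bn\|^2.
\end{align*}
Thus $\cL$ never decreases.
By Lemma~\ref{lem:loj}, the steps are summable, so the iterates converge to a fixed point, where $\nabla\cL=0$.

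The Jacobian $\bm J=\nabla^2\Lambda\,\nabla^2A$ is invertible on $\mathcal W$.
Indeed, $\bm J\bm v=\bm0$ with $\bm v\in\mathcal W$ implies $\bm v\cdot\nabla^2A\,\bm v=0$.
At a fixed point, $\nabla^2\cL=\nabla^2A\,(\bm J-\bm I)$.
If the point is not stable, then $\bm J$ has an eigenvalue greater than one, with an eigenvector in $\mathcal W$.
For a $C^1$ self-map with invertible Jacobian, the starting points that converge to such fixed points form a null set \cite[Thm.~2]{saddle}.

It remains to check that the first count vector has a density on $\mathcal K$.
The initial values $\log\tilde\theta_i(\alpha,\beta)$ have a joint density.
Rescaling row $0$ of $\tilde\bt_i$ has the same effect as rescaling $\tilde\mu(i)$.
Hence the map from these values to the counts is a submersion into $\mathcal K$, and it preserves absolute continuity.
\end{proof}

\subsection{EM with Infinitely Many Components}

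Let $\cS$ be the support of $q$, and let $\cE$ be the set of pairs $(\alpha,\beta)$ used by trajectories in $\cS$.
In this subsection, arrays are restricted to $\cE$, empty rows are dropped, and sums over $\by$ run over $\cS$.
Let $\Omega=(0,1]^{\cE}$, let $\Theta$ be the set of nonnegative arrays with unit row sums, and let $\Theta^\circ=\Theta\cap\Omega$.
For a positive function $h$ on $\cS$ and $\bt\in\Omega$, define
\[
D_h(\bt)=\sum_{\by}h(\by)p_{\bt}(\by),\qquad
(M_h\bt)(\alpha,\beta)=\frac{\sum_{\by}h(\by)p_{\bt}(\by)V_{\by}(\alpha,\beta)}{\sum_{\beta'}\sum_{\by}h(\by)p_{\bt}(\by)V_{\by}(\alpha,\beta')}.
\]
The polynomial $D_h$ is Lindsay's gradient function \cite{lindsay}, up to normalization, and $M_h:\Omega\to\Theta^\circ$ is its Baum--Eagon map \cite{be,bs}.

Let $\rho_0$ be the distribution of one initial array in Alg.~\ref{alg}.
Population EM reweights and then moves the mixing measure:
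\begin{equation}\label{eq:pop}
p_t=\int p_{\bt}\,d\rho_t,\qquad h_t=q/p_t,\qquad\rho_{t+1}=(M_{h_t})_{\#}(D_{h_t}\rho_t),
\end{equation}
where $\#$ denotes the pushforward.
Since $\int D_{h_t}\,d\rho_t=1$, each $\rho_t$ with $t\geq1$ is a probability measure on $\Theta^\circ$.

\begin{proposition}\label{prop:pop}
For every mixture and every $T\geq1$, the iteration \eqref{eq:pop} satisfies $p_t\to q$.
\end{proposition}

\begin{proof}
\emph{Step 1: The likelihood gain controls the motion.}
Let $\ell(p)=\sum_{\by}q(\by)\log p(\by)$ and $\Delta_t=\ell(p_{t+1})-\ell(p_t)$ for $t\geq1$.
Abbreviate $h=h_t$, $D=D_h(\bt)$, and $\bt'=M_h\bt$.
Put $a_{\alpha\beta}=\partial D/\partial\theta(\alpha,\beta)$ and $b_\alpha=\sum_\beta\theta(\alpha,\beta)a_{\alpha\beta}$, so that $\theta'(\alpha,\beta)/\theta(\alpha,\beta)=a_{\alpha\beta}/b_\alpha$.
On $\Theta^\circ$, define
\begin{align*}
J_h(\bt)&=\sum_{\by}hp_{\bt}\log\frac{p_{\bt'}}{p_{\bt}}
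=\sum_{\alpha,\beta}\theta(\alpha,\beta)\Bigl[a_{\alpha\beta}\log\frac{a_{\alpha\beta}}{b_\alpha}-a_{\alpha\beta}+b_\alpha\Bigr]\geq0,\\
g_h(\bt)&=\sum_{\alpha,\beta}\theta(\alpha,\beta)(a_{\alpha\beta}-b_\alpha)^2.
\end{align*}
The function $g_h$ is a polynomial in $(h,\bt)$, so it extends to $\Theta$.

The ratio $p_{t+1}(\by)/p_t(\by)$ is the average of $Dp_{\bt'}(\by)/p_{\bt}(\by)$ under the probability measure $p_{\bt}(\by)\,d\rho_t/p_t(\by)$.
Jensen's inequality gives
\[
\Delta_t\geq\int(D\log D-D+1+J_h)\,d\rho_t\geq0.
\]
Since $p_t\leq1$ and $\ell(p_t)\geq\ell(p_1)$, there is a number $p_{\min}>0$ with $p_t\geq p_{\min}$ for all $t\geq1$.
Therefore $h,D,a_{\alpha\beta},b_\alpha$ are uniformly bounded.
The inequality $a\log(a/b)-a+b\geq(a-b)^2/(2\max\{a,b\})$ yields
\begin{equation}\label{eq:gain}
J_h\geq cg_h,\qquad\Delta_t\geq cI_t,\qquad\text{where }I_t=\int\bigl[(D-1)^2+g_h\bigr]\,d\rho_t.
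\end{equation}
Next use $1-\prod_lx_l\leq\sum_l(1-x_l)_+$ for nonnegative $x_l$, followed by Cauchy--Schwarz:
\[
\sum_{\by}h\,(p_t-p_{t+1})_+\leq\int\Bigl[D(1-D)_++\sum_{\alpha,\beta}\theta(\alpha,\beta)\,a_{\alpha\beta}\Bigl(1-\frac{a_{\alpha\beta}}{b_\alpha}\Bigr)_+\Bigr]d\rho_t\leq C\sqrt{I_t}.
\]
Thus every entry of $\log(p_{t+1}/p_t)$ is at least $-C\sqrt{\Delta_t}$.
The $q$-average of these entries is the bounded quantity $\Delta_t$, so every entry is also at most $C\sqrt{\Delta_t}$.
It follows that
\begin{equation}\label{eq:motion}
\|p_{t+1}-p_t\|\leq C\sqrt{\Delta_t}.
\end{equation}

\emph{Step 2: The fitted distribution converges.}
For fixed $t$, the vector $(p_t,I_t)$ is the integral of a continuous function from $\Theta$ to $\mathbb R^{|\cS|+1}$.
By Carath\'eodory's theorem, a measure $\sum_{l=1}^mw_l\delta_{\bt^l}$ with $m=|\cS|+2$ atoms in $\Theta$ gives the same $p_t$ and $I_t$.
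Write $w_l=v_l^2$ and $\theta^l(\alpha,\beta)=x_l(\alpha,\beta)^2$.
Then $(\bm v,\bx)$ lies on a product of spheres that does not depend on $t$.
The function $F(\bm v,\bx)=\ell(\sum_lw_lp_{\bt^l})$ is analytic near the compact set where $\sum_lw_lp_{\bt^l}\geq p_{\min}$.
At the point just constructed, $F=\ell(p_t)$, and the gradient along the spheres satisfies
\[
\|\nabla F\|^2=4\sum_lw_l\bigl(D_{h_t}(\bt^l)-1\bigr)^2+4\sum_lw_l^2\,g_{h_t}(\bt^l)\leq4I_t.
\]
Lemma~\ref{lem:loj} and \eqref{eq:gain} give $\sum_t\sqrt{\Delta_t}<\infty$.
By \eqref{eq:motion}, $p_t$ converges to a positive limit $p_\infty$.

\emph{Step 3: The true chains stay in the support.}
Fix a true chain $j$.
Let $\cS_j$ be the support of $p_{\bt_j}$, let $\cE_j$ be the pairs used by $\cS_j$, and let $\pi\bt$ retain only the rows of $\bt$ that meet $\cE_j$.
Let $\Xi$ be the set of arrays on these rows that have unit row sums and are positive exactly on $\cE_j$.
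This set contains $\pi\bt_j$.
Each $\bm\xi\in\Xi$ defines a Markov chain distribution $p_{\bm\xi}$ with support $\cS_j$, and the formula for $M_h$ defines a continuous map $\Xi\to\Xi$.

This map is onto.
Indeed, under $p_{\bm\xi}$ the expected number of transitions from $\alpha$ to $\beta$ is $\xi(\alpha,\beta)$ times the expected number of transitions out of $\alpha$.
Hence
\[
\frac{\min h}{\max h}\leq\frac{(M_h\bm\xi)(\alpha,\beta)}{\xi(\alpha,\beta)}\leq\frac{\max h}{\min h}\qquad\text{on }\cE_j.
\]
Logarithms of ratios within rows identify $\Xi$ with a Euclidean space.
In these coordinates, $M_h(\bx)=\bx+\bm d(\bx)$ with $\bm d$ bounded and continuous.
For any target $\bm z$, Brouwer's theorem gives a fixed point of $\bx\mapsto\bm z-\bm d(\bx)$, which is a preimage of $\bm z$.

A trajectory in $\cS\setminus\cS_j$ uses a pair outside $\cE_j$ in a retained row, namely its first transition that is impossible for chain $j$.
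Consequently, if $\bt\in\Omega$ and $\pi\bt\to\bm\xi\in\Xi$, then $p_{\bt}\to p_{\bm\xi}$ and $\pi M_h\bt\to M_h\bm\xi$, regardless of the other rows.
Under $\rho_0$, the array $\pi\bt$ has positive probability of falling in any neighborhood of any point of $\Xi$.
Surjectivity and $D_h>0$ pass this property from $\rho_t$ to $\rho_{t+1}$.
In particular,
\begin{equation}\label{eq:support}
\rho_t\{\bt:\|p_{\bt}-p_{\bt_j}\|<\delta\}>0\qquad\text{for all }t,\ j,\text{ and }\delta>0.
\end{equation}

\emph{Step 4: The limit is correct.}
Now let $h=q/p_\infty$, and suppose that $D_h(\bt_j)>1$ for some $j$.
In the sphere coordinates of Step 2, the squared gradient of $D_h$ is $4g_h$.
Sard's theorem provides a regular value $\lambda\in(1,D_h(\bt_j))$.
By compactness, there is a $\delta>0$ such that $g_{h_t}\geq\delta$ on $\{\bt\in\Theta:|D_h-\lambda|\leq\delta\}$ for all large $t$.
Since $x-1\geq\log x$, the update increases $D_{h_t}$ by at least $J_{h_t}$.
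Therefore, uniformly on $\Theta^\circ$,
\[
D_h(M_{h_t}\bt)\geq D_h(\bt)+cg_{h_t}(\bt)-o(1).
\]
Treating the cases $D_h\leq\lambda+\delta$ and $D_h>\lambda+\delta$ separately shows that $M_{h_t}$ maps $\mathcal U=\{\bt\in\Theta^\circ:D_h>\lambda\}$ into itself for large $t$.
Thus $\rho_{t+1}(\mathcal U)\geq(\lambda-o(1))\rho_t(\mathcal U)$.
These masses are positive by \eqref{eq:support}, so they diverge, which is impossible.

Hence $\sum_{\by}q^2/p_\infty=\sum_j\mu(j)D_h(\bt_j)\leq1$.
Together with $\sum_{\by}p_\infty\leq1$, this gives $\sum_{\by}(q-p_\infty)^2/p_\infty\leq0$.
\end{proof}

\subsection{Finitely Many Components and Trajectories}

Alg.~\ref{alg} needs to track \eqref{eq:pop} for only a fixed number of steps.
Afterward, the monotonicity of $\cL$ preserves the fit.

\begin{proof}[Proof of Thm.~\ref{thm:global}]
Let $\tilde\rho_t=\sum_i\tilde\mu(i)\delta_{\tilde\bt_i}$ be the measure on $\Omega$ after $t$ iterations.
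Consider any deterministic sequence of runs along which
\begin{equation}\label{eq:seq}
k\log N/N\to0,\qquad q_N\to q,\qquad\tilde\rho_0\to\rho_0\ \text{weakly},
\end{equation}
with $N\geq2$ and $q_N$ supported in $\cS$.
The first claim is that $\tilde\rho_t\to\rho_t$ weakly for each fixed $t$.

Assume the claim for $t$, so that $\tilde h=q_N/\tilde p_t\to h_t$.
The next counts satisfy $n_i/N=\tilde\mu(i)D_{\tilde h}(\tilde\bt_i)$.
By \eqref{eq:psi}, the next weights differ from these numbers by at most $2k/N$ in total.
Fix $\delta>0$.
If $\tilde\bt_i\in[\delta,1]^{\cE}$ and $\tilde\mu(i)\geq(kN)^{-1/2}$, then the counts of component $i$ on $\cE$ are at least $c_\delta\sqrt{N/k}\to\infty$.
Its next array is then $M_{h_t}\tilde\bt_i+o(1)$, uniformly in $i$.
The components with smaller weights have total mass at most $\sqrt{k/N}$.
The limiting mass outside $[\delta,1]^{\cE}$ vanishes as $\delta\to0$.
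Since $D_{\tilde h}$ is bounded and $M_{h_t}$ is continuous, testing against bounded Lipschitz functions proves the claim for $t+1$.

The second claim is that $\KL(Q\Vert Q_0)\leq Ck\log N$ at every iterate when $k\leq N$.
Consider one Dirichlet factor with $m$ categories and nonnegative counts $\bm a$ totaling $a$.
Its density relative to the prior is proportional to $\prod_lx_l^{a_l}$.
This product is within a factor $\e$ of its maximum on the set of points $(\bm a+\bm z)/(a+1)$ with $\bm z$ in the simplex.
The priors $\Dir(\bm1_m)$ and $\Dir(\bm1_m/m)$ both have density at least $m^{-m}$, so the set has prior probability at least $m^{-2m}(a+1)^{-m}$.
The divergence of the factor is therefore at most $1+2m\log m+m\log(a+1)$.
Summing over the factors proves the claim.

By Prop.~\ref{prop:pop}, there is a $t_0\geq1$ with $\ell(q)-\ell(p_{t_0})<\varepsilon^2/8$.
The two claims show that $\cL_{t_0}/N\to\ell(p_{t_0})$ along every sequence \eqref{eq:seq}.
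Hence there is a $\delta\in(0,\varepsilon/2)$ such that the conditions
\begin{equation}\label{eq:good}
k\log N\leq\delta N,\qquad\|q_N-q\|\leq\delta,\qquad d_{\rm BL}(\tilde\rho_0,\rho_0)\leq\delta
\end{equation}
imply $\sum_{\by}q_N\log q_N-\cL_{t_0}/N\leq\varepsilon^2/8$.
Here $d_{\rm BL}$ is the bounded Lipschitz metric.
For $t\geq t_0$, monotonicity and $\tilde p_t\leq\hat p_t$ give $\cL_{t_0}\leq N\sum_{\by}q_N\log\hat p_t$.
Thus $\KL(q_N\Vert\hat p_t)\leq\varepsilon^2/8$, and Pinsker's inequality yields $\|\hat p_t-q\|\leq\varepsilon$.

The first condition in \eqref{eq:good} holds when $N\geq Ck\log k$.
By Hoeffding's inequality, the second fails with probability at most $C\e^{-cN}\leq C\e^{-ck}$.
The same inequality, applied to a finite net of Lipschitz functions, shows that the third fails with probability at most $C\e^{-ck}$.
\end{proof}

\section{Theory: Automatic Component Selection}\label{sec:select}

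A good fit could still represent one true chain by several nearly identical components.
This section shows that such a fit is unstable.
The idea is to shift weight between two duplicates while preserving their combined mean and covariance.
The likelihood is almost constant along this path, and the divergence from the prior rules out a local maximum on it.

\begin{proposition}\label{prop:prune}
Under the assumptions of Thm.~\ref{thm:select}, there is an $\varepsilon_0>0$, independent of $k$, with the following property.
Fix $k\geq2$ and $R>0$, let $N$ be sufficiently large, and suppose $\|q_N-q\|\leq R/\sqrt N$.
Then every stable fixed point with $\|\hat p-q\|\leq\varepsilon_0$ satisfies (i)--(iii) of Thm.~\ref{thm:select}, with $\omega_N$ replaced by a constant that depends on $k$ and $R$.
\end{proposition}

\begin{proof}
In this proof, the constants in $O(\cdot)$ and $\asymp$ may depend on $k$ and $R$, while $C$ and $c$ may not.
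Sums over $\by$ run over $\cS=\{y_0=1\}$, where $q$ is positive.
Set
\[
w_i=\hat\mu(i),\qquad p=\sum_iw_ip_{\hat\bP_i},\qquad\varepsilon=\|p-q\|,\qquad h=q_N/\tilde p.
\]
Since $w_i(1-\hat\theta_i(0,1))=O(1/N)$, it holds that $p=\hat p+O(1/N)$, and so $\varepsilon\leq2\varepsilon_0$.

\emph{Step 1: Approximate score equations.}
Let $\tilde p^{\,i}=\tilde\mu(i)p_{\tilde\bt_i}$.
The fixed point equations are
\begin{equation}\label{eq:fixed}
n_i=N\sum_{\by}h\tilde p^{\,i},\qquad n_i(\alpha,\beta)=N\sum_{\by}h\tilde p^{\,i}\,V_{\by}(\alpha,\beta).
\end{equation}
Because $h\geq q_N\geq c$, they imply $\tilde p^{\,i}(\by)\leq Cn_i(\alpha,\beta)/N$ for each pair used by $\by$.
By \eqref{eq:psi}, the ratio $\hat\theta_i(\alpha,\beta)/\tilde\theta_i(\alpha,\beta)$ is $1+O(1/(n_i(\alpha,\beta)+1))$, and $\tilde\mu(i)=w_i+O(1/N)$.
Therefore
\begin{equation}\label{eq:tilde}
\tilde p^{\,i}=w_ip_{\hat\bP_i}+O(1/N)\quad\text{for every }i,\qquad\tilde p=p+O(1/N).
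\end{equation}
For small $\varepsilon_0$, the function $\tilde p$ is thus bounded below, and $\sigma:=\|h-1\|\leq C\varepsilon+O(N^{-1/2})$.

On the stochastic matrices, define $H(\bP)=\sum_{\by}(h-1)p_{\bP}=D_h(\bP)-1$.
Its derivatives up to third order are bounded by $C\sigma$.
Insert \eqref{eq:tilde} into \eqref{eq:fixed}, and use $n_i(\alpha,\beta)=\hat P_i(\alpha,\beta)n_i(\alpha)+O(1)$.
If the entries of $\hat\bP_i$ are bounded below, then $w_i\,\partial_{\alpha\beta}D_h(\hat\bP_i)=n_i(\alpha)/N+O(1/N)$, and the leading term does not depend on $\beta$.
Hence
\begin{equation}\label{eq:score}
w_iH(\hat\bP_i)=O(1/N),\qquad w_i\nabla H(\hat\bP_i)=O(1/N),
\end{equation}
where the gradient is taken along the stochastic matrices.
The first equation holds for all $i$, and the second holds when $\hat\bP_i$ lies in a small fixed neighborhood of a true matrix.
In the latter case, \eqref{eq:fixed} and \eqref{eq:tilde} also give $cn_i-O(1)\leq n_i(\alpha,\beta)\leq Tn_i$ for $\alpha\geq1$.

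\emph{Step 2: The fit improves to $\varepsilon=O(N^{-1/2})$.}
Fix $j$, and write $\bx_i=\hat\bP_i-\bP_j$ for the components in the cell $\cV_j$.
Call a component \emph{near} if $\|\bx_i\|\leq\varepsilon^{1/4}$.
By \eqref{eq:stable}, the other components in the cell satisfy $\sum w_i\leq C\varepsilon^{1/2}$ and $\sum w_i\|\bx_i\|\leq C\varepsilon^{3/4}$.
For small $\varepsilon_0$, it follows that
\[
\sum_{\rm near}w_i\geq\frac{\mu(j)}2,\qquad\Bigl\|\sum_{\rm near}w_i\bx_i\Bigr\|\leq C\varepsilon^{3/4},\qquad\sum_{\rm near}w_i\|\bx_i\|^3\leq C\varepsilon^{5/4}.
\]
The near components with $w_i\geq\mu(j)/(4k)$ have total weight at least $\mu(j)/4$.
By \eqref{eq:stable}, one of them has $\|\bx_i\|\leq C\sqrt\varepsilon$.
Call it the \emph{leader} of the cell.
Equation \eqref{eq:score} for the leader gives $\|\nabla H(\bP_j)\|\leq C\sigma\sqrt\varepsilon+O(1/N)$.

The trapezoid rule states that
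\[
\Bigl|H(\hat\bP_i)-H(\bP_j)-\tfrac12\bigl(\nabla H(\bP_j)+\nabla H(\hat\bP_i)\bigr)\cdot\bx_i\Bigr|\leq C\sigma\|\bx_i\|^3.
\]
Multiply by $w_i$, sum over the near components, and use \eqref{eq:score} to obtain $|H(\bP_j)|\leq C\sigma\varepsilon^{5/4}+O(1/N)$.
On the other hand,
\[
\sum_j\mu(j)H(\bP_j)-\sum_iw_iH(\hat\bP_i)=\sum_{\by}\frac{(q_N-\tilde p)(q-p)}{\tilde p}\geq\varepsilon^2-O(\varepsilon N^{-1/2}).
\]
Together these bounds give $\varepsilon^2\leq C\varepsilon^{9/4}+O(\varepsilon N^{-1/2}+N^{-1})$.
Since $C$ does not depend on $k$, a choice of $\varepsilon_0$ that does not depend on $k$ absorbs the first term on the right.
Thus $\varepsilon=O(N^{-1/2})$.

\emph{Step 3: Duplicates are unstable.}
The claim is that there are constants $\delta_0,n_0>0$, depending on $k$ and $R$, such that no two components with counts $n_i\geq n_0$ lie within distance $\delta_0$ of the same $\bP_j$.

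Suppose that components $1$ and $2$ do so, with $z=w_2/w_1\leq1$.
Put $\delta=\|\hat\bP_1-\hat\bP_2\|$ and $\zeta=\delta+1/n_2$.
By \eqref{eq:stable} and Step 2,
\begin{equation}\label{eq:var}
w_2\delta^2=O(N^{-1/2}).
\end{equation}
Let $W=w_1+w_2$ and $\bar\bP=(w_1\hat\bP_1+w_2\hat\bP_2)/W$.
For $u$ near zero, define
\begin{align*}
w_1(u)&=\frac{W}{1+z\e^{2u}},&\hat\bP_1(u)&=\bar\bP+\e^{u}(\hat\bP_1-\bar\bP),\\
w_2(u)&=\frac{Wz\e^{2u}}{1+z\e^{2u}},&\hat\bP_2(u)&=\bar\bP+\e^{-u}(\hat\bP_2-\bar\bP).
\end{align*}
These formulas induce a path of variational distributions $Q(u)$ through the fixed point.
For $i=1,2$, multiply the Dirichlet parameters of weight $i$ and of entry $(0,1)$ by $w_i(u)/w_i$.
For $\alpha\geq1$, give entry $(\alpha,\beta)$ the parameter
\[
(n_i(\alpha)+s)\,\frac{w_i(u)}{w_i}\,\hat P_i(u)(\alpha,\beta).
\]
Leave all other parameters unchanged.

Write $O_*(x)$ for a function of $u$ whose first and second derivatives at zero are $O(x)$.
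By the last sentence of Step 1, each varying parameter or row total $a(u)$ of component $i$ satisfies
\begin{equation}\label{eq:param}
a(0)\asymp n_i\asymp Nw_i,\qquad\log a(u)=\log w_i(u)+O_*(\zeta).
\end{equation}
The two terms of \eqref{eq:elbo} can now be estimated in turn.

First consider the likelihood term.
Expand $p(u)=\sum_iw_i(u)p_{\hat\bP_i(u)}$ about $\bar\bP$ in the two moving components.
Since $\hat\bP_1-\bar\bP=-z(\hat\bP_2-\bar\bP)$, the term of degree $m\leq T$ is a fixed vector of size $O(\delta^m)$ times
\[
w_1(u)(-z\e^u)^m+w_2(u)\e^{-mu}.
\]
This factor equals $W$, $0$, and $Wz$ for $m=0,1,2$, and it is $O_*(w_2)$ for $m\geq3$.
By \eqref{eq:var},
\begin{equation}\label{eq:flat}
p(u)=O_*(w_2\delta^3)=O_*(\delta N^{-1/2}).
\end{equation}
Next, $\tilde p^{\,i}(u)=\chi\,w_i(u)\,p_{\hat\bP_i(u)}\,\e^{\varphi(u)}$ with the constant $\chi=(N+1)\e^{-\psi(N+1)}=1+O(1/N)$.
For each $\by$, the exponent $\varphi$ is a sum of boundedly many terms $\pm(\psi(a)-\log a)$ and one term $\log(a/(a+s-1))$, with each $a$ as in \eqref{eq:param}.
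Every term has an expansion ${\rm const}/a+O(a^{-2})$ that can be differentiated.
By \eqref{eq:param}, $Nw_i(u)/a(u)$ is bounded and is $O_*(\zeta)$, and the remainders contribute $O_*(1/n_i)$.
Thus $Nw_i(u)(\e^{\varphi(u)}-1)$ is bounded and is $O_*(\zeta)$.
It follows that
\[
\bar p(u):=\tilde p(u)/\chi=p(u)+O_*(\zeta/N).
\]
At $u=0$, Step 2 gives $q_N/\bar p=1+O(N^{-1/2})$.
Since $\sum_{\by}p(u)=1$ for all $u$, equation \eqref{eq:flat} implies, for derivatives of order $m=1,2$,
\[
N\sum_{\by}\frac{q_N}{\bar p}\,\bar p^{(m)}=N\sum_{\by}\Bigl(\frac{q_N}{\bar p}-1\Bigr)p^{(m)}+O(\zeta)=O(\zeta).
\]
Also $N\|\bar p'\|^2=O(\zeta^2)$.
Therefore $N\sum_{\by}q_N\log\tilde p(u)=O_*(\zeta)$.

Now consider the divergence term.
With $K_b(a)=(a-b)\psi(a)-\log\Gamma(a)-a$,
\[
\KL\bigl(\Dir(\bm a)\,\Vert\,\Dir(b\bm1_m)\bigr)=\sum_{l=1}^mK_b(a_l)-K_{mb}\Bigl(\sum_{l=1}^ma_l\Bigr)+{\rm const}.
\]
Stirling's series gives $K_b(a)=(\frac12-b)\log a+{\rm const}+O(1/a)$, and this expansion can be differentiated.
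Use \eqref{eq:param} to collect the coefficient of $\log w_i(u)$.
The weight factor, whose total is fixed, contributes $\frac12-\frac1k$.
Row $0$ contributes $s-1$, and each of the other $s$ rows contributes $(s-1)/2$.
Hence
\begin{equation}\label{eq:path}
\cL(u)=-\lambda\log\bigl(w_1(u)w_2(u)\bigr)+O_*(\zeta),\qquad\lambda=\frac12-\frac1k+(s-1)+\frac{s(s-1)}2\geq2.
\end{equation}
With $\tau=(1-z)/(1+z)\in[0,1)$, differentiation gives
\[
\cL'(0)=-2\lambda\tau+O(\zeta),\qquad\cL''(0)=2\lambda(1-\tau^2)+O(\zeta).
\]
Stability requires $\cL'(0)=0$ and $\cL''(0)\leq0$.
Yet $\cL''(0)-\cL'(0)\geq2\lambda-O(\zeta)$, which is positive when $\delta_0$ is small and $n_0$ is large.
This proves the claim.

\emph{Step 4: Only the leaders survive.}
The leader of cell $j$ has a count of order $N$, and it lies within $O(N^{-1/4})$ of $\bP_j$.
By Step 3, every other component in the cell has $n_i<n_0$ or $\|\bx_i\|>\delta_0$.
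In both cases $w_i=O(N^{-1/2})$, using \eqref{eq:stable} in the second case.
The first two terms of \eqref{eq:stable} now show that the leader has weight $\mu(j)+O(N^{-1/2})$ and matrix $\bP_j+O(N^{-1/2})$.

By \eqref{eq:tilde}, the responsibility of this leader is $\PP\{Z=j\,|\,\bm Y=\by\}+O(N^{-1/2})$, and all responsibilities of non-leaders are $O(N^{-1/2})$.
There are finitely many $\by$.
For large $N$, each largest responsibility therefore belongs to a leader whose true conditional probability is largest.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:select}]
By Lemma~\ref{lem:stable}, the algorithm converges almost surely to a stable fixed point.
By Thm.~\ref{thm:global}, the limit satisfies $\|\hat p-q\|\leq\varepsilon_0$ except with probability $C\e^{-ck}$.
The constants do not depend on $k$, because $\varepsilon_0$ does not.
By Chebyshev's inequality, $\|q_N-q\|\leq R/\sqrt N$ except with probability $R^{-2}$.
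Apply Prop.~\ref{prop:prune}, let $N\to\infty$, and then let $R\to\infty$.
\end{proof}

Equation \eqref{eq:path} locates the source of the pruning.
Only the term $\frac12-\frac1k$ in $\lambda$ involves the sparse prior on the weights.
The larger part is the cost of keeping the parameters of a second chain concentrated.

\section{Example: Splitting a Metastable Chain}\label{sec:example}

A metastable chain rarely leaves its starting state.
A component that specializes in one start therefore pays little for the other rows of its transition matrix.
This section shows that the saving can create a local maximum, so Prop.~\ref{prop:prune} does not extend to varying starts.

\begin{proof}[Proof of Thm.~\ref{thm:split}]
Here $q$ has full support, so $2N\KL(q_N\Vert q)$ converges to a chi-squared distribution that does not depend on $\kappa$.
Choose $R$, depending only on $T$ and $\delta$, such that $N\KL(q_N\Vert q)\leq R$ with probability at least $1-\delta$ for large $N$.
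It suffices to consider a deterministic sequence of data sets that satisfy this bound.

For responsibilities $r$ with counts $\bn(r)$, and with $A$ as in Lemma~\ref{lem:stable}, define
\[
F(r)=-N\sum_{i,\by}q_N(\by)r_i(\by)\log r_i(\by)+A(\bn(r))-A(\bm0).
\]
This is the joint variational bound maximized over $Q$, whereas $\cL$ is the same bound maximized over $r$.
Thus $\cL(\bn)\leq F(r(\bn))$, where $r(\bn)$ denotes the responsibilities computed from $\bn$, with equality at fixed points.
An interior local maximum $r$ of $F$ satisfies $r=r(\bn(r))$ by stationarity.
It therefore gives a local maximum $\bn(r)$ of $\cL$.

Let $m_i(\alpha)=\sum_{y_0=\alpha}q(\by)r_i(\by)$, and set $x_1=m_2(1)$, $x_2=m_1(2)$, and $x_3=m_1(3)$.
Let $\mathcal R$ be the compact set of responsibilities with all $r_i(\by)\geq\kappa^2$ and all $x_\alpha\in[\kappa^{3/2},\kappa^{1/2}]$.
On $\mathcal R$, every count is of order $N$.
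Stirling's formula gives, uniformly and up to a constant that does not depend on $r$,
\[
F(r)=-Nd_N(r)+\Pi(r)+o(1).
\]
Here $d_N(r)\geq0$ is the smallest Kullback--Leibler divergence from the joint distribution $q_N(\by)r_i(\by)$ to a labeled mixture of two chains, which is attained at the ratios of the counts.
The second term is
\[
\Pi(r)=\sum_{i=1}^2\sum_{\alpha=0}^3\Bigl[\frac12\sum_{\beta=1}^3\log v_i(\alpha,\beta)-\frac52\log\sum_{\beta=1}^3v_i(\alpha,\beta)\Bigr],\qquad v_i(\alpha,\beta)=\sum_{\by}q\,r_i\,V_{\by}(\alpha,\beta).
\]

Call $r$ \emph{flat} if it depends only on $y_0$.
In this case, $q(\by)r_i(\by)$ is itself a labeled mixture of two chains with matrix $\bP$, so $Nd_N(r)\leq R$.
Also, for $\alpha\geq1$,
\[
v_i(\alpha,\beta)=o_i(\alpha)P(\alpha,\beta),\qquad o_i(\alpha)=\sum_\gamma m_i(\gamma)\sum_{t<T}P^t(\gamma,\alpha).
\]
For the three pairs $(i,\alpha)$ that define the $x_\alpha$, the occupation satisfies $o_i(\alpha)\asymp x_\alpha+\kappa$.
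For the other three pairs, $m_i(\alpha)\asymp o_i(\alpha)\asymp1$.
Hence flat points of $\mathcal R$ satisfy
\begin{equation}\label{eq:well}
\Pi(r)=c_\kappa+\sum_\alpha\log\frac{\sqrt{x_\alpha}}{x_\alpha+\kappa}+O(1)=c_\kappa'-\frac12\sum_\alpha\Bigl|\log\frac{x_\alpha}{\kappa}\Bigr|+O(1),
\end{equation}
where $c_\kappa,c_\kappa'$ do not depend on $r$, and the bound in $O(1)$ depends only on $T$.

Let $r^N$ maximize $F$ on $\mathcal R$, and let $r$ be any subsequential limit.
Compare with the flat point $r^\circ$ that has $x_1=x_2=x_3=\kappa$.
This comparison gives $d_N(r^N)\to0$ and $\Pi(r)\geq\Pi(r^\circ)-R$.
By the first conclusion, $q(\by)r_i(\by)$ is a labeled mixture of two positive chains.
Condition on $y_0=1$ and apply Prop.~\ref{prop:ident} with $k_\true=1$.
Both transition matrices must equal $\bP$, so $r$ is flat.
The second conclusion and \eqref{eq:well} now give $\sum_\alpha|\log(x_\alpha/\kappa)|\leq4R+O(1)$.

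For small $\kappa$, this bound is less than $\frac12\log(1/\kappa)$.
The responsibilities of $r$ are $3x_\alpha$ and $1-3x_\alpha$, so $r$ lies in the interior of $\mathcal R$.
Since this holds for every subsequential limit, $r^N$ is an interior local maximum for all large $N$.
Its labels follow the starting state, its weights are $\frac13+O(\sqrt\kappa)$ and $\frac23+O(\sqrt\kappa)$, and its fitted distribution converges to $q$.
\end{proof}

\section{Conclusion}\label{sec:conclude}

This paper has shown that the surplus components in variational EM serve a purpose before they are pruned.
At the start of a run, they cover the parameter space and prevent convergence to a poor fit.
At the end, the variational objective makes duplicates unstable.
Together, these effects answer the initialization question of \cite{mw} for large $k$ and $N$, and they justify automatic component selection for the output of the algorithm.

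The analysis suggests two precautions for users.
The initial chains should be spread out, for example by drawing them from the prior.
Also, fitted components that differ mainly in their initial distributions should be checked by refitting on trajectories with a common start.

Several questions remain open.
The proofs do not say how large $k$ must be, so they do not show that one large run is cheaper than many small runs.
They give no bound on the number of iterations needed for pruning, and they keep $T$ fixed as $N$ grows.
Last, Thm.~\ref{thm:split} establishes that a spurious local maximum exists, but it does not determine how often the algorithm converges there.

\end{document}
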